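# Square-Root Supply Plans in Lost-Sales Systems: Exact Asymptotics and Sharp Optimality Gaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a lost-sales production-inventory system whose supply over $N$ periods is fixed in advance, with cumulative safety stock $\kappa\sigma\sqrt n$. For normal demand, Lu, Squillante and Yao showed that the value $\kappa^*$ given by a Brownian approximation costs $o(\sqrt N)$ more than the best $\kappa$. We solve their Brownian problem explicitly and show that this gap tends to zero. For i.i.d. demand errors with an exponential moment and a sufficiently smooth density, $\sqrt N$ times the gap converges to an explicit constant, which is positive exactly when the third moment is nonzero. For normal demand there is a phase transition. The gap is asymptotic to a positive multiple of $N^{-3/2}$ when a cost ratio exceeds $2/\pi$, and of $N^{-1/2-\nu}\log^2N$ otherwise, where $\nu\in(0,1]$ is a zero of a parabolic cylinder function. The proofs rest on expansions of the expected maximum of a random walk with square-root drift.

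## 1. Introduction

A planner must commit to a supply schedule for $N$ periods before seeing any demand. Demand has standard deviation $\sigma$ in each period, leftover stock is carried forward, and unmet demand is lost. Under a *square-root plan*, cumulative supply through period $n$ equals cumulative mean demand plus $\kappa\sigma\sqrt n$. The planner chooses $\kappa\in\mathbb R$ to balance a unit production cost $c$, a lost-sales penalty $p$, and a holding cost $h/N$ per unit per period. We assume $c,h\ge0$, $c+h>0$ and $p>c$.

Lu, Squillante and Yao (2015, §4.1.1) studied this problem for normal demand. They showed that expected lost sales, divided by $\sigma\sqrt N$, converge to
$$\rho(\kappa)=\mathsf E\sup_{0\le t\le1}(B_t-\kappa\sqrt t),$$
where $B$ is a standard Brownian motion. They also showed that the minimizer $\kappa^*$ of the limiting cost is asymptotically optimal. That is, its excess cost $\Delta_N$ over the best square-root plan is $o(\sqrt N)$. They had no formula for $\rho$ and proposed to estimate it numerically. What is $\kappa^*$? How large is $\Delta_N$? Does the answer depend on normality?

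The first question has a short answer. With $\phi$ and $\Phi$ the standard normal density and distribution function, $\rho=\phi/\Phi$, and $\kappa^*$ is the unique root of
$$\rho(\kappa)\,(\kappa+\rho(\kappa))=\theta,\qquad \theta:=\frac{c+2h/3}{p+2h/3}.\tag{1}$$

Our main result, Theorem 9, addresses the other two. It applies to *regular* demand, meaning i.i.d. errors with an exponential moment and a density that is smooth in the sense of Definition 1. The gaps are as follows.

| Demand | Cost ratio | Exact order of $\Delta_N$ |
|---|---|---|
| regular, nonzero skewness | any | $N^{-1/2}$ |
| normal | $\theta\le 2/\pi$ | $N^{-1/2-\nu}\log^2N$ |
| normal | $\theta>2/\pi$ | $N^{-3/2}$ |

Here $\nu$ is the smallest positive root of $\mathcal D_\nu(-\kappa^*)=0$, where $\mathcal D_\nu$ is the parabolic cylinder function. In each row, $\Delta_N$ divided by the stated order converges to a positive constant. In the first row, an explicit correction to $\kappa^*$ reduces the order of the gap. Throughout, as in the theorem of Lu, Squillante and Yao, the benchmark is the best square-root plan.

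The exponent $\nu$ comes from the first few periods. The Brownian approximation is poor there, and the error survives until the next stockout, whose time has a tail of order $N^{-\nu/2}$. To show that this error does not cancel when $\kappa>0$, we extend Spitzer's identity to an inequality for the Gaussian walk with square-root drift (Proposition 8).

### 1.1 Related Work

Corrected diffusion approximations for walks with *linear* drift go back to Siegmund (1979). Complete expansions are due to Chang and Peres (1997) and Blanchet and Glynn (2006). Asmussen, Glynn and Pitman (1995) analyzed the error made by sampling a Brownian extremum on a grid. Keener (2013) derived first corrections for curved boundaries, and Mannella (2026) describes a quarter-step delay in sampled first passage. The overshoot and skewness corrections below, and our term $\rho/(8\sqrt N)$, are of these known types.

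The exponent $\nu$ is classical in first-passage problems for square-root boundaries; see Breiman (1967), Uchiyama (1980) and Greenwood and Perkins (1983). Denisov, Sakhanenko, Terveer and Wachtel (2025) obtained the exact tail asymptotics of the passage time of a random walk from a fixed starting point. The expected maximum integrates over all starting points, and we also need its derivatives in $\kappa$, so we prove the required uniform estimates directly. The crossing probability behind $\rho=\phi/\Phi$ is an instance of the martingale method of Robbins and Siegmund (1970), familiar from curtailed testing (Lan, Simon and Halperin 1982). We claim no novelty for that argument.

The passage from refined expansions to optimality gaps follows work on staffing by Janssen, van Leeuwaarden and Zwart (2011) and Randhawa (2016). Armony, Atar and Honnappa (2017) study a related open-loop Brownian problem, over general schedules and to first order.

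### 1.2 Paper Organization

Section 2 sets up the model, solves its Brownian version and collects the tools. Section 3 expands the expected lost sales. Section 4 derives the optimality gaps, and Section 5 concludes.

## 2. Problem Formulation and Preliminaries

### 2.1 Performance Measures

Demand in period $n$ is $\mu_n+\sigma\xi_n$, where the $\xi_n$ are independent copies of a variable $\xi$ with mean $0$ and variance $1$. Put $\gamma=\mathsf E\xi^3$.

**Definition 1.** Demand is *regular* if $\mathsf Ee^{t|\xi|}<\infty$ for some $t>0$, and $\xi$ has a density $f\in C^\infty(\mathbb R)$ with $\int_{\{f>0\}}(f^{(k)})^2/f<\infty$ for every $k\ge1$.

Normal, logistic, Gumbel and inverse Gaussian demands are regular. We assume regularity throughout. Let
$$T_n=\xi_1+\dots+\xi_n,\qquad S_n=T_n-\kappa\sqrt n,\qquad \delta_n=\kappa(\sqrt n-\sqrt{n-1}).$$
In units of $\sigma$, cumulative lost sales and on-hand inventory are
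$$L_n=\max_{0\le k\le n}S_k,\qquad H_n=L_n-S_n=(H_{n-1}+\delta_n-\xi_n)^+,\qquad H_0=0$$
(Lu, Squillante and Yao 2015, Proposition 1). Write $m_n(\kappa)=\mathsf E[L_n]$, so that $\mathsf E[H_n]=m_n+\kappa\sqrt n$.

The positive constants $C$ and $\eta$ may change from line to line. All $O(\cdot)$ estimates are uniform for $\kappa$ in compact subsets of the range considered. The notation $\tilde O$ hides a power of $\log N$. A quantity is *negligible* if it is $O(N^{-k})$ for every $k$.

### 2.2 The Brownian Model

Let $S(t)=B_t-\kappa\sqrt t$ and $R_t=\sup_{s\le t}S(s)-S(t)$. For normal demand we take $S_n=S(n)$. Define
$$\Psi_t(x)=1-\frac{\Phi(\kappa-x/\sqrt t)}{\Phi(\kappa)},\qquad t>0,\ x\in\mathbb R.$$

**Proposition 2.** *For $t>0$ and $x\ge0$, $\mathsf P(R_t\le x)=\Psi_t(x)$. Consequently $\rho(\kappa)=\phi(\kappa)/\Phi(\kappa)$.*

**Proof.** The process $Z_u=x-\kappa\sqrt t+B_t-B_{t-u}$, $0\le u\le t$, is a Brownian motion. Hence
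$$M_u=\Phi(-Z_u/\sqrt{t-u})=\mathsf P(Z_t<0\mid Z_u),\qquad u<t,$$
is a continuous martingale with limit in $\{0,1\}$. We have $R_t\le x$ exactly when $Z_u\ge-\kappa\sqrt{t-u}$ for all $u$, that is, when $\sup M\le\Phi(\kappa)$. Optional stopping gives $\mathsf P(\sup M\ge a)=M_0/a$ for $M_0<a<1$. Letting $a\downarrow\Phi(\kappa)$ proves the first claim.

Integrating gives $\mathsf ER_1=\kappa+\phi(\kappa)/\Phi(\kappa)$, while $\mathsf ER_1=\kappa+\rho(\kappa)$ by definition. $\square$

It follows that $\rho'=-\rho(\kappa+\rho)$. Sampford (1953) proved that the inverse Mills ratio has a strictly positive second derivative, so $\rho''>0$. Thus $\rho'$ increases from $-1$ to $0$, with $\rho'(0)=-2/\pi$. We shall also need
$$w(\kappa)=\kappa^2+\kappa\rho(\kappa)-1=\mathsf E[R_1^2]-2.$$
The density of $R_1$ is proportional to $e^{\kappa x-x^2/2}$ on $x>0$, so
$$w'(\kappa)=\mathrm{Cov}(R_1^2,R_1)>0.\tag{2}$$

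### 2.3 Useful Facts about Overshoots and Survival Probabilities

Let $Y>0$ be the magnitude of the first negative value of $(T_n)$, and put $\beta=\mathsf EY^2/(2\mathsf EY)$. For $x\in\mathbb R$, let $\chi(x)+\beta$ be the expected magnitude of the first negative value of $(x+T_n)_{n\ge0}$. By Wald's identity, $\chi(x)+\beta=V(x)\mathsf EY-x$ for $x\ge0$, where $V$ is the renewal function of $Y$, counting the renewal at $0$.

The variable $Y$ has a density and an exponential moment. For such a variable, Stone (1965) proved that $V(x)\mathsf EY=x+\beta+O(e^{-\eta x})$. Together with a first-step decomposition, this gives
$$\chi(y)=-(y+\beta)\ \ (y<0),\qquad \chi(x)=\mathsf E\chi(x+\xi)\ \ (x\ge0),\qquad|\chi(y)|\le Ce^{-\eta y}\ \ (y\in\mathbb R).\tag{3}$$

For normal demand, $\beta=-\zeta(1/2)/\sqrt{2\pi}\approx0.5826$ and $\mathsf EY^3/(3\mathsf EY)=\beta^2+\frac14$ (Lai 1976; Chang and Peres 1997). Expanding $\int_0^\infty e^{-\lambda x}V(x)\,dx=1/[\lambda(1-\mathsf Ee^{-\lambda Y})]$ at $\lambda=0$ then gives
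$$\int_0^\infty\chi=\beta^2-\frac{\mathsf EY^3}{6\mathsf EY}=\frac{\beta^2}2-\frac18\qquad\text{(normal demand)}.\tag{4}$$

Next, consider the Ornstein–Uhlenbeck process with generator $\frac12(\partial_z^2-z\partial_z)$, killed at $-\kappa$. Let $P_s$ be its semigroup on $L^2((-\kappa,\infty),\phi)$. We use the following standard description (see Alili, Patie and Pedersen 2005).

The function $\psi_v(z)=e^{z^2/4}\mathcal D_v(z)$ solves $\psi''-z\psi'+v\psi=0$. It satisfies $\psi_v'=v\psi_{v-1}$, and $\psi_v(z)\sim z^v$ as $z\to\infty$, locally uniformly in $v$. The killed generator has discrete simple spectrum. Its eigenvalues are $-v/2$, where $v$ runs over the positive roots of $\psi_v(-\kappa)=0$, and its eigenfunctions are the corresponding $\psi_v$.

Let $\nu=\nu(\kappa)$ be the smallest root. Differentiating the equation in $v$ and integrating by parts gives, at any root,
$$\|\psi_v\|^2=-\phi(\kappa)\,\psi_v'(-\kappa)\,\partial_v\psi_v(-\kappa).$$
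By the implicit function theorem, the roots are therefore smooth in $\kappa$, and
$$\nu'(\kappa)=-\phi(\kappa)\,\psi_\nu'(-\kappa)^2/\|\psi_\nu\|^2<0.\tag{5}$$
Since $\psi_1=z$ and $\psi_2=z^2-1$, we have $\nu(0)=1$ and $\nu(-1)=2$.

Let $g$ be the orthogonal projection of the constant $1$ onto $\psi_\nu$. It is positive on $(-\kappa,\infty)$. With $x=z+\kappa\ge0$, the facts above give
$$C^{-1}\min(x,1)\le g(z)\le Cx(1+x)^C,\qquad|g'(z)|\le C(1+x)^C.\tag{6}$$

**Lemma 3.** *The survival probability $u(z,s)=P_s1(z)$ satisfies*
$$u(z,s)\le Cx(1+x)^C(1+s^{-1/2})e^{-\nu s/2},\qquad s>0,\tag{7}$$
$$|e^{\nu s/2}u(z,s)-g(z)|\le C(1+x)^Ce^{-\eta s},\qquad s\ge\log(3+z^2).\tag{8}$$

**Proof.** Before killing, the drift is at most $|\kappa|/2$. Comparison with a Brownian motion of that drift gives $u(z,s)\le Cx/\sqrt s$ for $s\le1$. Hence $u(\cdot,1)\le Cg$ by (6). Applying $P_{s-1}$ gives $u(\cdot,s)\le Ce^{-\nu s/2}g$ for $s\ge1$. This proves (7).

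At time $s_0=\log(3+z^2)$, the unkilled process started at $z$ is normal, with mean in $[-1,1]$ and variance in $[\frac23,1]$. Its density relative to $\phi$ is therefore bounded in $L^2(\phi)$. The Cauchy–Schwarz inequality and the spectral gap give
$$|u(z,s)-e^{-\nu s/2}g(z)|=|P_s(1-g)(z)|\le C\|P_{s-s_0}(1-g)\|\le Ce^{-(\nu/2+\eta)(s-s_0)}.$$
This proves (8). $\square$

For $1\le n\le N$ and $x\ge0$, define
$$Q_{n,N}(x)=\mathsf P\Big(\max_{n\le k\le N}S_k-S_n\le x\Big),\qquad q_{n,N}(x)=\mathsf P\Big(\sup_{n\le t\le N}S(t)-S(n)\le x\Big).$$
For $n<N$, the time change $t=ne^s$ gives $q_{n,N}(x)=u(x/\sqrt n-\kappa,\log(N/n))$.

**Lemma 4.** *Uniformly in $1\le n\le N$ and $x\ge0$,*
$$Q_{n,N}(x)\le q_{n,N}(x+\log^2N)+\text{negligible},\tag{9}$$
$$Q_{n,N}(x)=\tilde O\Big((1+x)^C(n/N)^{\nu/2}\big[n^{-1/2}+(N-n+1)^{-1/2}\big]\Big).\tag{10}$$
*For normal demand, also $Q_{n,N}\ge q_{n,N}$.*

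**Proof.** Under an exponential moment, Komlós, Major and Tusnády (1976) provide a coupling with
$$\mathsf P\Big(\max_{k\le N}|T_k-B_k|>C\log N+y\Big)\le Ce^{-\eta y}.$$
So, outside an event of negligible probability, this maximum and the oscillations of $S(\cdot)$ on the intervals $[k,k+1]\subset[0,N]$ are all at most $\frac14\log^2N$. This gives (9).

Estimate (10) is trivial for $n=N$. Otherwise it follows from (9) and (7), using $n\log(N/n)\ge(N-n)/2$ when $n\ge N/2$. The last claim holds because $S_k=S(k)$. $\square$

### 2.4 Derivatives in $\kappa$

**Lemma 5.** *The function $m_N$ is convex and smooth, and $m_N^{(k)}=\tilde O(\sqrt N)$ for every $k$.*

**Proof.** Convexity holds because $L_N$ is a maximum of affine functions of $\kappa$.

Put $d_j=\sqrt j-\sqrt{j-1}$ and $s_i=f^{(i)}/f$. The increments of $(S_n)$ have joint density $\prod_jf(y_j+\kappa d_j)$. By Cauchy–Schwarz, each $(1+|y|)f^{(i)}(y)$ is integrable. We may therefore differentiate under the integral:
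$$m_N^{(k)}=\mathsf E\Big[L_N\sum_{|\alpha|=k}\frac{k!}{\alpha!}\prod_{j=1}^Nd_j^{\alpha_j}s_{\alpha_j}(\xi_j)\Big].$$
For $i\ge1$, $s_i(\xi)$ has mean zero and finite variance. Hence terms whose multi-indices have different supports are orthogonal. Since $d_j\le j^{-1/2}$, the second moment of the sum is at most $C_k(1+\sum_jd_j^2)^k=\tilde O(1)$. Doob's inequality gives $\mathsf EL_N^2=O(N)$, and Cauchy–Schwarz finishes the proof. $\square$

We combine this with the Landau–Kolmogorov inequality. On a compact interval $I$, it states that $\|v^{(j)}\|_\infty\le C_k(t^{-j}\|v\|_\infty+t^{k-j}\|v^{(k)}\|_\infty)$ for $0<j<k$ and $0<t\le|I|$. Taking $t=N^{-\epsilon/j}$ and $k$ large shows that, for all $j$ and $\epsilon>0$,
$$\|v_N\|_\infty=O(N^{-a})\ \text{ and }\ \|v_N^{(k)}\|_\infty=O(N^2)\text{ for every }k\quad\Longrightarrow\quad\|v_N^{(j)}\|_\infty=O(N^{-a+\epsilon}).\tag{11}$$

## 3. Expanding $\mathsf E[L_N]$

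On $[0,\infty)$, the functions $F_n(x)=\mathsf P(H_n\le x)$ satisfy $F_n=K_nF_{n-1}$, where
$$K_nv(x)=\mathsf E[v(x-\delta_n+\xi);\ x-\delta_n+\xi\ge0].$$
These operators are positive, and Fubini's theorem gives $\int_0^\infty K_N\cdots K_{n+1}v=\int_0^\infty v\,Q_{n,N}$.

We construct an approximate solution of this recursion. Put $a_n=\rho/\sqrt n$, $b=\beta-\gamma(\kappa^2-1)/6$, and
$$G_n(x)=1-\frac{\mathsf P(T_n<\kappa\sqrt n-x-b)}{\Phi(\kappa)},\qquad\tilde F_n=G_n+a_n\chi_n,\qquad x\in\mathbb R.$$
The boundary correction $\chi_n$ is chosen below. On $[0,\infty)$, define the error $e_n=\tilde F_n-F_n$ and the residuals $r_1=e_1$ and $r_n=\tilde F_n-K_n\tilde F_{n-1}$ for $n\ge2$. For both choices of $\chi_n$ we shall have $|r_1(x)|\le Ce^{-\eta x}$, by (3) and the exponential moment.

The identity $G_n(x)=\mathsf EG_{n-1}(x-\delta_n+\xi)$ holds exactly. So for $n\ge2$,
$$r_n(x)=a_n\chi_n(x)-a_{n-1}\mathsf E\chi_{n-1}(x-\delta_n+\xi)+\mathsf E[\tilde F_{n-1}(x-\delta_n+\xi);\ x-\delta_n+\xi<0].\tag{12}$$
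Iterating $e_n=K_ne_{n-1}+r_n$ gives, for $1\le M\le N$,
$$\int_0^\infty e_N=\int_0^\infty e_MQ_{M,N}+\sum_{n=M+1}^N\int_0^\infty r_nQ_{n,N},\qquad\int_0^\infty|e_N|\le\sum_{n=1}^N\int_0^\infty|r_n|Q_{n,N}.\tag{13}$$
Finally, since $\mathsf E[H_N]=\int_0^\infty(1-F_N)$,
$$m_N=-\kappa\sqrt N+\int_0^\infty(1-\tilde F_N)+\int_0^\infty e_N.\tag{14}$$

### 3.1 Case of Regular Demand

Take $\chi_n=\chi$. Since $\xi$ has a density and a fourth moment, the Edgeworth expansion (Feller 1971, §XVI.4) gives, uniformly in $z$,
$$\mathsf P(T_n<z\sqrt n)=\Phi(z)-\frac{\gamma(z^2-1)\phi(z)}{6\sqrt n}+O(n^{-1}).\tag{15}$$
Expand at $z=\kappa$. By the choice of $b$, we get $G_n(y)=a_n(y+\beta)+O((1+y^2)/n)$. By (3), $\tilde F_n(y)=O((1+y^2)/n)$ for $y<0$. The last term of (12) is therefore $O(n^{-1}e^{-\eta x})$.

For the other two terms, (3) and Cauchy–Schwarz give, for $x\ge0$,
$$|\mathsf E\chi(x-\delta_n+\xi)-\chi(x)|\le|\delta_n|\sup_{|t|\le|\delta_n|}\int|\chi(x-t+y)|\,|f'(y)|\,dy\le Cn^{-1/2}e^{-\eta x}.$$
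Also $a_n-a_{n-1}=O(n^{-3/2})$. Thus $|r_n(x)|\le Cn^{-1}e^{-\eta x}$, and (10) and (13) give
$$\int_0^\infty|e_N|=\tilde O\Big(\sum_{n=1}^Nn^{-1}(n/N)^{\nu/2}\big[n^{-1/2}+(N-n+1)^{-1/2}\big]\Big)=\tilde O\big(N^{-\min(\nu,1)/2}\big).$$

It remains to compute
$$\int_0^\infty(1-G_N)=\frac{\sqrt N}{\Phi(\kappa)}\int_{-\infty}^{\kappa-b/\sqrt N}\mathsf P(T_N<z\sqrt N)\,dz.$$
For $z\ge-\log N$ use (15). For $z<-\log N$ use the Chernoff bound $\mathsf P(T_N<z\sqrt N)\le Ce^{z}$. Since $\int_{-\infty}^\kappa(z^2-1)\phi(z)\,dz=-\kappa\phi(\kappa)$, the result is
$$(\kappa+\rho)\sqrt N-b+\gamma\kappa\rho/6+\tilde O(N^{-1/2}).$$
The term $a_N\int_0^\infty\chi$ is $O(N^{-1/2})$. Substituting in (14) gives the expansion below. Its differentiated forms follow from Lemma 5 and (11), applied on intervals where $\nu$ varies by less than $\epsilon$.

**Proposition 6.** *For regular demand and every $\epsilon>0$,*
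$$m_N(\kappa)=\rho(\kappa)\sqrt N-\beta+\frac\gamma6w(\kappa)+O\big(N^{-\min(\nu(\kappa),1)/2+\epsilon}\big).$$
*Every $\kappa$-derivative of the remainder satisfies the same estimate.*

### 3.2 Case of Normal Demand

Now $G_n(x)=\Psi_n(x+\beta)$, and a better boundary correction yields further terms. Define
$$\mathcal R_N(\kappa)=m_N(\kappa)-\rho(\kappa)\sqrt N+\beta-\frac{\rho(\kappa)}{8\sqrt N}.$$

**Proposition 7.** *Let demand be normal.*

*(a) For every $\epsilon>0$, $\mathcal R_N$ and each of its $\kappa$-derivatives are $O(N^{-\min(\nu,2)/2+\epsilon})$.*

*(b) On $(-1,\infty)$, the functions $A_N=N^{\nu/2}\mathcal R_N$ converge to a smooth function $A$, locally uniformly and with all derivatives.*

**Proof.** (a) Take $\chi_n(x)=(1+\delta_n(x+\beta))\chi(x)$. We have
$$\Psi_n'(0)=a_n,\qquad\Psi_n''(0)=a_n\kappa/\sqrt n,\qquad\delta_n=\kappa/(2\sqrt n)+O(n^{-3/2}).$$
By Taylor's formula,
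$$G_n(y)=a_n(y+\beta)(1+\delta_n(y+\beta))+O\big((1+|y|^3)n^{-3/2}\big).$$
For $y<0$ the main term cancels $a_n\chi_n(y)$. The last term of (12) is therefore $O(n^{-3/2}e^{-\eta x})$.

Next, expanding in $\delta_n$ gives
$$\phi(x-y-\delta_n)(1+\delta_{n-1}(y+\beta))=\phi(x-y)(1+\delta_n(x+\beta))+O\big(n^{-1}(1+|y|)e^{-(x-y)^2/4}\big).$$
Integrate against $\chi(y)\,dy$ and use (3). For $x\ge0$ this gives
$$\mathsf E\chi_{n-1}(x-\delta_n+\xi)=\chi_n(x)+O(n^{-1}e^{-\eta x}).$$
From (12), (10) and (13) we conclude that
$$|r_n(x)|\le Cn^{-3/2}e^{-\eta x},\qquad\int_0^\infty|e_N|=\tilde O\big(N^{-\min(\nu,2)/2}\big).\tag{16}$$

By Proposition 2,
$$\int_0^\infty(1-G_N)=(\kappa+\rho)\sqrt N-\beta+a_N\beta^2/2+O(N^{-1}).$$
By (4), $a_N\int_0^\infty\chi_N=a_N(\beta^2/2-1/8)+O(N^{-1})$. So (14) becomes
$$\mathcal R_N=\int_0^\infty e_N+O(N^{-1}).\tag{17}$$
Part (a) follows from (16), Lemma 5 and (11).

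(b) Fix a compact interval in $(-1,\infty)$. On it, $\nu$ is bounded above by a constant less than $2$. Let $N\le N'\le2N$ and $M=\lfloor\sqrt N\rfloor$. By (10) and (16),
$$\sum_{n=M+1}^{N'}\int_0^\infty|r_n|Q_{n,N'}=\tilde O\big(N^{-\nu/2}M^{\nu/2-1}+N^{-1}\big)=O(N^{-\nu/2-\eta}).$$

Put $y_0=\sqrt M\log N$. Since $H_M\le R_M$, we have $|e_M|\le2(1-\Psi_M)+a_M|\chi_M|$ on $[0,\infty)$. Hence $\int_{y_0}^\infty|e_M|$ is negligible.

For $0\le y\le y_0$, Lemma 4 places $Q_{M,N'}(y)$ between $q_{M,N'}(y)$ and $q_{M,N'}(y+\log^2N')$, up to a negligible term. Estimate (8) applies to both bounds for large $N$, because $|z|\le C\log N$ and $s\ge\frac12\log N$. Using the bound on $g'$ in (6), we get
$$Q_{M,N'}(y)=(M/N')^{\nu/2}\big[g(y/\sqrt M-\kappa)+O(N^{-\eta})\big].$$
By (16), $M^{\nu/2}\int_0^\infty|e_M|=\tilde O(1)$. Therefore (13) and (17) give
$$A_{N'}=M^{\nu/2}\int_0^{y_0}e_M(y)\,g(y/\sqrt M-\kappa)\,dy+O(N^{-\eta}).$$

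The main term does not depend on $N'$. Hence $A_{N'}-A_N=O(N^{-\eta})$ for $N\le N'\le2N$. By Lemma 5 and (11), every derivative of $A_{N'}-A_N$ is $O(N^{-\eta/2})$. Summing over dyadic blocks shows that $(A_N)$ is Cauchy in every $C^j$ norm on the interval. $\square$

### 3.3 Case of Normal Demand and $\kappa\ge0$

We now show that $A(\kappa)>0$ for every $\kappa\ge0$. Let $\lambda_n=m_n-m_{n-1}$ be the expected lost sales in period $n$. We use the following form of the cycle lemma behind Spitzer's (1956) identity:
$$\mathsf E\Big[\Big(\min_{1\le k\le r}T_k\Big)^+\,\Big|\,T_r=y\Big]=\frac{y^+}r.\tag{18}$$
The case $y\le0$ is trivial. For $y>0$, extend the $r$ increments periodically. Then
$$\inf_{k>i}T_k-\inf_{k\ge i}T_k=\Big(\min_{1\le k\le r}(T_{i+k}-T_i)\Big)^+.$$
For $i=0,\dots,r-1$ these terms have the same conditional law, and they sum to $y$.

**Proposition 8.** *Let demand be normal and $\kappa\ge0$. Then*
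$$\lambda_n\le\frac{\rho(\kappa)}{2\sqrt n}\qquad(n\ge2),\tag{19}$$
*with equality when $\kappa=0$. Moreover $A(\kappa)>0$, and $A(0)=1/(4\sqrt{2\pi})$.*

**Proof.** Equality at $\kappa=0$ follows from (18) by reversing time. For the inequality, we replace discrete time by continuous time one period at a time.

*Step 1: interpolation.* Fix $n\ge2$. Put $X_t=S(n)-S(t)$ and $W_j=\min\{X_j,X_{j+1},\dots,X_{n-1}\}$. Define
$$I_j=\mathsf E\big[W_j^+;\ X_t\ge0\text{ for all }t\in[0,j]\big],\qquad0\le j\le n-1.$$
Since $L_n-L_{n-1}=W_0^+$, we have $I_0=\lambda_n$.

Let $\omega_j(x,y)$ be the probability that $X\ge0$ on $[j-1,j]$, given $X_{j-1}=x$ and $X_j=y$. The function $\kappa\sqrt t$ lies above its chords, so the Brownian bridge formula gives
$$\omega_j(x,y)\ge\omega(x,y):=(1-e^{-2xy})\mathbf 1\{x>0,\ y>0\}.\tag{20}$$
The inequality is strict when $\kappa,x,y>0$, because the bridge has full support.

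The event that $X\ge0$ on $[0,j-1]$ is $\{R_{j-1}\le X_{j-1}\}$. By independence of increments and Proposition 2, with $\Psi_0:=1$,
$$I_{j-1}=\mathsf E[\Psi_{j-1}(X_{j-1})W_{j-1}^+],\qquad I_j=\mathsf E[\Psi_{j-1}(X_{j-1})\,\omega_j(X_{j-1},X_j)W_j^+].\tag{21}$$

*Step 2: a correlation inequality.* We claim that, for $x>0$ and $1\le j\le n-1$,
$$\mathsf E[W_{j-1}^+\mid X_{j-1}=x]\le\mathsf E[\omega(x,X_j)W_j^+\mid X_{j-1}=x].\tag{22}$$

First let $\kappa=0$. Put $r=n-j$, and let $\phi_r$ be the $N(0,r)$ density. By (18), the left side is $x/(r+1)$. Again by (18), and because $y\phi_r(y)/r=-\phi_r'(y)$ is odd, the right side is
$$\frac1{\phi_{r+1}(x)}\int_0^\infty[\phi(x-y)-\phi(x+y)]\frac yr\phi_r(y)\,dy=-\frac{\phi_{r+1}'(x)}{\phi_{r+1}(x)}=\frac x{r+1}.$$
So (22) is an equality when $\kappa=0$.

For general $\kappa\ge0$, set $x_{j-1}=x$ and $x_n=0$. Let $\langle\cdot\rangle$ denote expectation under the probability density on $(v,x_j,\dots,x_{n-1})$ proportional to
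$$\mathbf 1\{v>0\}\prod_{k=j}^{n-1}\mathbf 1\{v<x_k\}\prod_{k=j}^n\phi(x_{k-1}-x_k).$$
The drift multiplies the conditional density of $(X_j,\dots,X_{n-1})$ by a constant multiple of
$$\Theta=\exp\Big(\sum_{k=j}^{n-1}(\delta_k-\delta_{k+1})x_k\Big).$$
This function is nondecreasing, because $\delta_k\ge\delta_{k+1}$. Note also that
$$W_j^+=\int_0^\infty\mathbf 1\{v<W_j\}\,dv,\qquad W_{j-1}^+=\int_0^x\mathbf 1\{v<W_j\}\,dv.$$
Up to a common positive factor, the two sides of (22) are therefore $\langle\Theta\,\mathbf 1\{v<x\}\rangle$ and $\langle\Theta\,\omega(x,x_j)\rangle$. The case $\kappa=0$ says that $\langle\mathbf 1\{v<x\}\rangle=\langle\omega(x,x_j)\rangle$.

We now use the FKG inequality in the form of Karlin and Rinott (1980): if a density $D$ on $\mathbb R^d$ satisfies $D(y\vee z)D(y\wedge z)\ge D(y)D(z)$, then nondecreasing square-integrable functions are nonnegatively correlated. Each factor of our density satisfies this condition, so the product does too. The function $\mathbf 1\{v<x\}$ is nonincreasing and $\omega(x,x_j)$ is nondecreasing. Hence
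$$\langle\Theta\,\mathbf 1\{v<x\}\rangle\le\langle\Theta\rangle\langle\mathbf 1\{v<x\}\rangle=\langle\Theta\rangle\langle\omega(x,x_j)\rangle\le\langle\Theta\,\omega(x,x_j)\rangle.$$
This proves (22). With (20) and (21), it gives $I_0\le I_1\le\dots\le I_{n-1}$.

*Step 3: the last period.* For $y>0$, $\Psi_n(y)$ is the probability that $y+X_t\ge0$ on $[0,n]$. Conditioning on $y+X_{n-1}=x$ and using (20),
$$\Psi_n(y)\ge\int_0^\infty\Psi_{n-1}(x)\,\phi(x-y+\delta_n)(1-e^{-2xy})\,dx.$$
Divide by $2y$ and let $y\downarrow0$. Fatou's lemma gives
$$\frac\rho{2\sqrt n}\ge\int_0^\infty x\,\Psi_{n-1}(x)\,\phi(x+\delta_n)\,dx=I_{n-1}.$$
This proves (19).

*Step 4: the size of the deficit.* Fix $\kappa>0$. The function
$$d(y)=\mathsf E[(\omega_1-\omega)(y+\xi-\kappa,y)]=\Psi_1(y)-\mathsf E\,\omega(y+\xi-\kappa,y)$$
is continuous and positive on $(0,\infty)$. Let
$$E_n=\{S_k-S_1\le1\text{ for }1\le k<n,\ \ S_n-S_1\in[2,3]\}.$$
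On this event $W_1\ge1$ and $X_1\in[2,3]$. By Steps 2 and 3, and (22) with $j=1$,
$$\frac\rho{2\sqrt n}-\lambda_n\ge I_1-I_0\ge\mathsf E[d(X_1)W_1^+]\ge\eta\,\mathsf P(E_n).$$

Let $\tau=\inf\{t\ge1:S(t)=S(1)+1\}$. This time is finite by the law of the iterated logarithm. Given the path up to $\tau$, we have $S_{\lfloor\tau\rfloor+1}-S_1\in[-\kappa,1]$ with probability at least $\Phi(0)-\Phi(-1)$. From there, the next step reaches $[2,3]$ with probability bounded below, and then $E_{\lfloor\tau\rfloor+2}$ occurs. By (8), for large $N$,
$$\sum_{n>N}\Big(\frac\rho{2\sqrt n}-\lambda_n\Big)\ge\eta\,\mathsf P(\tau>N)\ge\eta\,q_{1,N}(1/2)\ge\eta N^{-\nu/2}.\tag{23}$$

*Step 5: conclusion.* By Proposition 7(a), $m_N-\rho\sqrt N+\beta\to0$. Telescoping gives
$$m_N-\rho\sqrt N+\beta=\sum_{n>N}\big[\rho(\sqrt n-\sqrt{n-1})-\lambda_n\big].$$
Since $\sum_{n>N}\big(\sqrt n-\sqrt{n-1}-\frac1{2\sqrt n}\big)\sim\frac1{4\sqrt N}$, it follows that
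$$\mathcal R_N=(1+o(1))\frac\rho{8\sqrt N}+\sum_{n>N}\Big(\frac\rho{2\sqrt n}-\lambda_n\Big).$$
For $\kappa>0$, (23) gives $A(\kappa)>0$. For $\kappa=0$, the sum vanishes and $\nu=1$, so $A(0)=\rho(0)/8=1/(4\sqrt{2\pi})$. $\square$

## 4. Cost Minimization and Sharp Optimality Gaps

As in Lu, Squillante and Yao (2015, §§4.1–4.2), we omit the cost of producing the mean demand and minimize
$$J_N(\kappa)=\sigma\Big[c\kappa\sqrt N+p\,m_N(\kappa)+\frac hN\sum_{n=1}^N\big(m_n(\kappa)+\kappa\sqrt n\big)\Big]$$
over $\kappa\in\mathbb R$. By Proposition 6, $J_N/(\sigma\sqrt N)$ converges locally uniformly, with all derivatives, to
$$j(\kappa)=(c+2h/3)\kappa+(p+2h/3)\rho(\kappa).$$
Since $\theta\in(0,1)$, the function $j$ has a unique minimizer $\kappa^*$, given by $\rho'(\kappa^*)=-\theta$. This is equation (1). In particular, $\kappa^*\ge0$ exactly when $\theta\le2/\pi$. Put
$$\Gamma=(p+2h/3)\rho''(\kappa^*)>0,\qquad\Delta_N=J_N(\kappa^*)-\inf_\kappa J_N(\kappa).$$

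**Theorem 9.** *Let demand be regular, with $c,h\ge0$, $c+h>0$ and $p>c$. Evaluate $w'$, $\nu$, $\nu'$ and $A$ at $\kappa^*$, and let $N\to\infty$.*

*(a) We have*
$$\sqrt N\,\Delta_N\to\frac{\sigma\,[(p+h)\gamma w']^2}{72\,\Gamma},$$
*and the limit is positive if and only if $\gamma\ne0$. The corrected plan*
$$\hat\kappa_N=\kappa^*-\frac{(p+h)\gamma w'}{6\Gamma\sqrt N}$$
*satisfies $J_N(\hat\kappa_N)-\inf J_N=O(N^{-1/2-\min(\nu,1)+\epsilon})$ for every $\epsilon>0$.*

*(b) If demand is normal and $\theta>2/\pi$, then*
$$\Delta_N\sim\frac\sigma{128\,\Gamma}\Big[c+\frac{2h}3(8\theta-5)\Big]^2N^{-3/2}.$$

*(c) If demand is normal and $\theta\le2/\pi$, then $0<\nu\le1$ and*
$$\Delta_N\sim\frac\sigma{8\,\Gamma}\Big[\nu'A\Big(p+\frac{2h}{2-\nu}\Big)\Big]^2N^{-1/2-\nu}\log^2N.$$

*The constants in (b) and (c) are strictly positive.*

**Proof.** The functions $J_N/(\sigma\sqrt N)$ are convex and converge to $j$ in $C^2$ near $\kappa^*$. So for large $N$, $J_N$ has a unique minimizer $\kappa_N$, and $\kappa_N\to\kappa^*$.

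Let $k_N\to\kappa^*$. Between $k_N$ and $\kappa_N$ we have $J_N''=(1+o(1))\sigma\Gamma\sqrt N$. Expanding $J_N$ and $J_N'$ at $\kappa_N$ gives
$$J_N(k_N)-\inf J_N=(1+o(1))\frac{J_N'(k_N)^2}{2\sigma\Gamma\sqrt N}.\tag{24}$$
It remains to evaluate the derivative. We use
$$\frac1N\sum_{n=1}^N\sqrt n=\frac23\sqrt N+\frac1{2\sqrt N}+O(N^{-1}),\qquad\frac1N\sum_{n=1}^N\frac1{\sqrt n}=\frac2{\sqrt N}+O(N^{-1}).\tag{25}$$

(a) By Proposition 6 and (25), uniformly on a small enough neighborhood of $\kappa^*$,
$$\frac{J_N'(\kappa)}\sigma=\sqrt N\,j'(\kappa)+\frac{(p+h)\gamma}6w'(\kappa)+O\big(N^{-\min(\nu(\kappa^*),1)/2+\epsilon/2}\big).$$
At $\kappa^*$ the first term vanishes, and (24) gives the stated limit. By (2), this limit is positive exactly when $\gamma\ne0$. At $\hat\kappa_N$ the first two terms cancel up to $O(N^{-1/2})$, and (24) gives the second claim.

For normal demand, the definition of $\mathcal R_n$ gives
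$$m_n'(\kappa^*)=-\theta\Big(\sqrt n+\frac1{8\sqrt n}\Big)+\mathcal R_n'(\kappa^*).$$
Substitute this in $J_N'$ and use (25). The terms of order $\sqrt N$ cancel, leaving
$$\frac{J_N'(\kappa^*)}\sigma=-\frac{\theta(p+6h)-4h}{8\sqrt N}+p\,\mathcal R_N'(\kappa^*)+\frac hN\sum_{n=1}^N\mathcal R_n'(\kappa^*)+O(N^{-1}).\tag{26}$$

(b) Here $\kappa^*<0$, so $\nu>1$. By Proposition 7(a), the terms of (26) involving $\mathcal R'$ are $o(N^{-1/2})$. The definition of $\theta$ gives
$$\theta(p+6h)-4h=c+\frac{2h}3(8\theta-5).$$
This is positive because $\theta>2/\pi>5/8$ and $c+h>0$. Now apply (24).

(c) Here $\kappa^*\ge0$, so $0<\nu\le1$. By Proposition 7(b),
$$\mathcal R_n'(\kappa^*)=n^{-\nu/2}\big(A_n'-\tfrac12\nu'A_n\log n\big)\sim-\tfrac12\nu'A\,n^{-\nu/2}\log n,$$
where $\nu'A\ne0$ by (5) and Proposition 8. These terms dominate (26), including when $\nu=1$. Therefore
$$\frac{J_N'(\kappa^*)}\sigma\sim-\frac{\nu'A}2\Big(p+\frac{2h}{2-\nu}\Big)N^{-\nu/2}\log N,$$
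and (24) completes the proof. $\square$

The setting of the original theorem is normal demand with $h=0$. There $\theta=c/p$, so the transition occurs at $p/c=\pi/2$. This is the point at which the Brownian plan switches from under-supply to over-supply.

## 5. Conclusions

The Brownian square-root plan is found by solving the scalar equation (1). For regular demand, its excess cost over the best square-root plan is $O(N^{-1/2})$, while the cost $J_N$ itself grows like $\sqrt N$. We determined the exact asymptotics of this excess at every cost ratio $\theta\in(0,1)$, both for regular demand with nonzero skewness and for normal demand.

Two points remain open. For $\kappa>0$, the coefficient $A(\kappa)$ is identified as a positive limit, and we have no closed form for it. For non-normal regular demand with $\gamma=0$, Theorem 9(a) gives only the upper bound $O(N^{-1/2-\min(\nu,1)+\epsilon})$.
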